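\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{bm,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{A Cubic Law for Parallel Resampling Based\\ Conditional Independence Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conditional randomization test (CRT) controls the type I error for every test statistic, but at level $\alpha$ it recomputes the statistic about $1/\alpha$ times. We determine how much of this work can be saved by a test that remains exact for every statistic and runs in few parallel rounds. Suppose that a black-box statistic of $n$ observations separates strong from weak conditional dependence with false alarm probability $e^{-L}$. With $Cn$ observations and $B$ evaluations of the statistic in $R$ rounds, the smallest level at which this dependence can always be detected is
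\[
\exp\big[-\Theta\big(C\min\{L,\;R^3\log B\}\big)\big].
\]
The impossibility result holds for all budgets. A new test attains it whenever $C$ exceeds a fixed polynomial in $R$ and $B$ exceeds a fixed polynomial in $C$. Thus sample splitting is rate optimal among fully parallel tests, while $R$ rounds multiply its evidence by order $R^3$. For fixed $R$ and $C$ in this range, reaching level $\alpha=e^{-L}$ takes $\alpha^{-\Theta(1/(CR^3))}$ evaluations.
\end{abstract}

\section{Introduction}

Conditional independence testing (CIT) underlies variable selection and constraint-based causal discovery. From i.i.d.\ copies of $(X,Y,Z)$, one has to decide between
\[
H_0: X\indep Y\mid Z \quad\mbox{and}\quad H_1: X\not\!\indep Y\mid Z .
\]
Some restriction on the null is unavoidable \citep{shah2020}. The conditional randomization test (CRT) of \citet{candes2018} supposes that $p_{X|Z}$ can be sampled. It draws pseudo samples $\bm X^{(1)},\ldots,\bm X^{(M)}$ and reports
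\begin{equation}\label{crt}
\frac{1+\#\{j: T(\bm X^{(j)},\bm Y,\bm Z)\ge T(\bm X,\bm Y,\bm Z)\}}{1+M}.
\end{equation}
This $p$-value is valid for every statistic $T$. It is also never below $1/(1+M)$, so the small levels used in multiple testing call for very many evaluations of $T$.

\citet{li2023} met this obstacle when they combined nearest-neighbor sampling with a classifier-based estimator of the conditional mutual information (CMI) $I(X;Y|Z)$ \citep{mukherjee2020}. Each evaluation of their statistic trains two neural networks. They therefore evaluate it only once, and compare it with inexpensive estimates of the unconditional information $I(\widetilde X;Y)$ of the pseudo samples. The level then depends on the accuracy of the estimators. Moreover, when both estimators converge, alternatives with $I(X;Y|Z)<I(\widetilde X;Y)$ are missed. Their shortcut raises a general question: how much retraining can be avoided if the test must remain exact, whatever the statistic does?

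Several methods reduce this cost. The holdout and distilled randomization tests \citep{tansey2022,liu2022} and cheap permutation tests \citep{domingo2025} use statistics of a special form. Sequential Monte Carlo tests \citep{besag1991,fischer2024} stop early, but still need order $1/\alpha$ pseudo samples to reject reliably at level $\alpha$. Importance sampling \citep{harrison2012} and multilevel splitting \citep{golikov2026} reach small tail probabilities when a good proposal or Markov chain is available. For an arbitrary statistic, the best published guarantee known to us comes from sample splitting: one runs the CRT on $C$ disjoint batches and combines the results, at a cost of $\alpha^{-\Theta(1/C)}$ evaluations. A related trade-off between data and black-box evaluations was found for private estimation by \citet{steinke2025}.

The number of evaluations is only part of the cost. All evaluations in (\ref{crt}) can run simultaneously. A method that chooses each data set after seeing the previous value of $T$ must wait for each training run to finish. In this paper, we therefore count both evaluations and parallel rounds.

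We make three contributions. First, we construct an exact test that uses $R$ rounds and collects order $R^3\log B$ nats of evidence per batch from $B$ evaluations, up to the evidence that the statistic itself provides. Second, we prove that no test does better, even for scalar variables with a known uniform $p_{X|Z}$. Third, we deduce the optimal exponent of $1/\alpha$ up to a constant factor, and show that no test is simultaneously sample efficient, inexpensive and fully parallel.

Our proofs draw on several earlier ideas. The lower bound adapts the hidden sets with staggered thresholds that \citet{karp1988} used for parallel search in matroids. The test belongs to the family of dense model arguments \citep{reingold2008}. It uses totally corrective boosting \citep{warmuth2006}, a Pythagorean inequality in the spirit of \citet{csiszar1975}, and a final classifier-based bet \citep{lopez2017,grunwald2024}. Reusing one set of parallel queries for several boosting steps appears in \citet{lyu2024}. The new ingredients are a potential that can be tracked from a number of batches independent of $B$, and a forecasting scheme whose error matches the lower bound.

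\section{Black-Box Testing in Few Rounds}

In this section, we define the computational model and state the two main theorems.

\subsection{Evaluations, Rounds and Levels}

A \emph{statistic} is a measurable real function $T$ of $n$ rows $(x,y,z)$, and a \emph{batch} consists of $n$ i.i.d.\ rows from the law $Q$ of $(X,Y,Z)$. A \emph{$(C,B,R)$-test} receives $C$ independent batches and may sample freely from $p_{X|Z}$. It may evaluate $T$ on at most $B$ data sets in total, in at most $R$ rounds. The data sets of a round are arbitrary, but must be chosen before any value from that round is returned. The test has \emph{level} $\alpha$ if it rejects with probability at most $\alpha$ for every $Q$ satisfying $H_0$ and every $T$. The CRT and sample splitting use one round. So does any sequential Monte Carlo test with a bounded budget, since its pseudo samples can be drawn in advance.

Power requires an informative statistic. For $J\subset\{1,\ldots,n\}$, let $\bm W^J$ be a batch in which the rows in $J$ are left \emph{genuine} and the others are \emph{resampled}, meaning that $X_i$ is replaced by an independent draw from $p_{X|Z=Z_i}$. Fix $\delta\in(0,1/2)$ throughout.

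\medskip
\noindent{\bf Assumption 1.} There is a cutoff $t$, unknown to the test, such that
\[
P\{T(\bm W^J)\ge t\}\ge \tfrac12\ \mbox{ if } |J|\ge(1-\delta)n,
\qquad
P\{T(\bm W^J)\ge t\}\le e^{-L}\ \mbox{ if } |J|\le\delta n .
\]

For $\delta=0$, this would say that an oracle who knows the null law of $T$ has power $1/2$ at level $e^{-L}$ from one batch. Assumption 1 asks that this property tolerate a small fraction of rows of the opposite kind. It imposes no smoothness or stability on $T$, and no restriction on the dimension of $Z$.

Every accurate CMI estimator qualifies. Let $I=I(X;Y|Z)\in(0,\infty)$, let $Q_0$ be the law of a resampled row, and put $Q_f=fQ+(1-f)Q_0$. The CMI of $Q_f$ is $I_f=\E_{Q_0}\psi\{f(dQ/dQ_0-1)\}$, where $\psi(x)=(1+x)\log(1+x)-x$. The function $\psi$ is convex, and $\psi(x)/x^2$ is decreasing with values $1$ at $-1$ and $1/2$ at $0$. Hence $f^2I/2\le I_f\le fI$. Suppose that $L\ge1$, that $T$ is symmetric in its rows, and that
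\[
Q_f^n(|T-I_f|\ge I/8)\le e^{-L}/(n+1)\quad\mbox{for all } f\in[0,1].
\]
A sample from $Q_{j/n}^n$ has exactly $j$ genuine rows with probability at least $1/(n+1)$. Thus Assumption 1 holds with $\delta=1/8$ and $t=I/4$.

\subsection{Theoretical Results}

There is a constant $c\ge1$, depending only on $\delta$, for which the following two theorems hold whenever $L\ge c$, $n\ge cL$ and $B\ge2$.

\begin{thm}\label{upper}
If $cR^{18}\le C\le B^{1/8}$, there is a $(C,B,R)$-test of level
\[
\exp\big(-c^{-1}\,C\min\{L,\,R^3\log B\}\big)
\]
whose power is at least $0.9$ for every pair $(Q,T)$ satisfying Assumption 1.
\end{thm}

\begin{thm}\label{lower}
Let $X,Y,Z$ take values in $[0,1]$ and let $p_{X|Z}$ be uniform. For any $C,R\ge1$, a $(C,B,R)$-test of level $\alpha$ whose power is at least $1/2$ for every pair $(Q,T)$ satisfying Assumption 1 must have
\[
\alpha\ge\exp\big(-c\,C\min\{L,\,R^3\log B\}\big).
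\]
\end{thm}

We draw three consequences. First, fix $R$ and $C\ge cR^{18}$, and ask for the oracle level $\alpha=e^{-L}$. As $\alpha\to0$, the least sufficient number of evaluations is
\[
B=\alpha^{-\Theta(1/(CR^3))},
\]
with constants depending only on $\delta$. In this exponent, multiplying the number of rounds by $k$ is worth as much as multiplying the sample size by $k^3$.

Second, a test that reaches the oracle level with $O(n)$ observations and $L^{O(1)}$ evaluations needs $\Omega\{(L/\log L)^{1/3}\}$ rounds. With one round and $L^{O(1)}$ evaluations, it needs $\Omega(nL/\log L)$ observations, which is what sample splitting uses.

Third, let $cL^6\le C\le B^{1/8}$. The largest evidence that any budget can guarantee is of order $CL$. This order is attained if and only if $R$ is at least of order $(L/\log B)^{1/3}$.

\section{Few-Round Resampling Based CIT}

In this section, we describe the test, summarize it in Algorithm \ref{alg}, and prove Theorem \ref{upper}.

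\subsection{The Proposed Test}

The test uses $T$ to learn a classifier that distinguishes short genuine blocks of rows from resampled ones. It starts from mostly genuine data sets, on which $T$ is often large. It then gradually replaces genuine blocks by blocks that the current classifier believes to be genuine. The classifier is refitted at each step so that large values of $T$ remain reachable. Assumption 1 will force it to become informative.

For a budget parameter $\beta$ and a constant $c_1\ge1$ chosen below, set
\begin{equation}\label{par}
\gamma=\delta/4,\qquad K=\lfloor\gamma^{10}R^3\beta/2\rfloor,\qquad m=\lceil c_1R^3\rceil,\qquad D=\lceil m^6e^{3\beta}\rceil .
\end{equation}
We suppose for now that $K\le\min\{L,n\}$ and $C\ge6m^6$.

\medskip
\noindent\textbf{Blocks and pools.} Divide the $n$ row positions into $K$ \emph{slots} whose sizes differ by at most one. A \emph{block} consists of the rows of one batch in one slot, and it remembers its slot. Give each block $b$ an independent label $\ell\sim\mbox{Bernoulli}(\gamma)$, and resample its rows if $\ell=0$. From now on, all batches are in this labeled form. We write $\langle\cdot\rangle$ for the expectation over a fresh labeled block from a uniformly random slot, and $\|\cdot\|_1,\|\cdot\|_2$ for the associated norms.

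A \emph{pool} consists of $m$ batches, so that slot $k$ offers labeled blocks $(b_{kr},\ell_{kr})$, $r=1,\ldots,m$. A \emph{selection} $v\in\{1,\ldots,m\}^K$ specifies the data set $b_v=(b_{1v_1},\ldots,b_{Kv_K})$. A weight function $w(b,\ell)\in[\gamma,1/\gamma]$ defines a product law $\mu=\prod_k\mu_k$ on selections by
\[
\mu_k(r)=\frac{w_{kr}}{\sum_{r'}w_{kr'}},\qquad w_{kr}=w(b_{kr},\ell_{kr}).
\]
Given an estimated cutoff $\widehat t$, let $a=\ind\{T\ge\widehat t\,\}$. Our potential is
\[
\Psi(w)=\E\log\{e^{-\beta}+\E_{v\sim\mu}\,a(b_v)\},
\]
where the outer expectation is over a fresh pool.

\medskip
\noindent\textbf{Features.} For a block $b$ of slot $k$, let $b_v[b]$ denote $b_v$ with slot $k$ overwritten by $b$. Define
\begin{align}
A(b)&=e^{-\beta}+\E_{v\sim\mu}\,a(b_v[b]),\nonumber\\
G(b)&=m\left\{\frac{A(b)}{A(b)+\sum_{r\ge2}w_{kr}A(b_{kr})}-\frac1{1+\sum_{r\ge2}w_{kr}}\right\}.\label{G}
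\end{align}
Let $\phi_w(b)$ be the expectation of $G(b)$ over the pool. Then $|\phi_w|\le m$, and $\phi_w$ does not use the label of $b$. Lemma \ref{step} shows that it serves as a gradient of $\Psi$.

\medskip
\noindent\textbf{Steps.} Starting from $p_0\equiv\gamma$, we fit classifiers $p_1,\ldots,p_m$ and use the weights
\begin{equation}\label{w}
w_j(b,\ell)=\gamma+\frac{1-\gamma}{\gamma m}\Big\{(m-j)\ell+\sum_{i=1}^jp_i(b)\Big\}\in[\gamma,1/\gamma].
\end{equation}
Step $j$ has $m^4$ pools of its own, from which it forms an estimate $\widehat\phi_j$ of $\phi_{w_{j-1}}$. It also has $m^5$ further batches, on whose blocks it fits the logistic model
\[
\operatorname{logit}p_\theta(b)=\operatorname{logit}\gamma+\sum_{i\le j}\theta_i\widehat\phi_i(b).
\]
The fit $\theta^{(j)}$ minimizes the average log loss plus $|\theta|_1/m$, where $|\theta|_1=\sum_i|\theta_i|$. We put $p_j=p_{\theta^{(j)}}$. All coefficients are refitted at every step.

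\medskip
\noindent\textbf{Rounds.} Many steps share a round. For $i\le j$, let the forecast $w_{j|i}$ be (\ref{w}) with $p_{i+1},\ldots,p_j$ all replaced by $p_i$. To \emph{open a round after step $i$}, consider every pool of every step $j>i$. Draw $D$ selections from the law $\mu'$ that $w_{j-1|i}$ defines on this pool. For each such selection $v$ and each of the $CK$ blocks $b$ in the data, evaluate $T(b_v[b])$.

When step $j$ is reached, let $\mu$ be the law defined by the actual weights $w_{j-1}$. For $b$ in slot $k$, estimate $A(b)$ from the selections of the current round by
\begin{equation}\label{Ahat}
\widehat A(b)=e^{-\beta}+\frac1D\sum_v a(b_v[b])\prod_{k'\ne k}\frac{\mu_{k'}(v_{k'})}{\mu'_{k'}(v_{k'})}.
\end{equation}
Substituting $\widehat A$ into (\ref{G}) and averaging over the $m^4$ pools defines $\widehat\phi_j$. This is a function on all possible blocks, bounded by $m$. The evaluations already made give its values on every block in the data.

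We measure the forecast error on a pool by
\[
\Delta(w,w')=\gamma^{-8}m^{-1}\sum_{k,r}(w_{kr}-w'_{kr})^2 .
\]
In slot $k$, the ratio $\mu_k/\mu_k'$ equals $w/w'$ divided by its $\mu_k'$-mean, which is at least $\gamma^2$. Also $\mu'_k(r)\le1/(\gamma^2m)$. Therefore $\chi^2(\mu_k\|\mu_k')\le\gamma^{-8}m^{-1}\sum_r(w_{kr}-w'_{kr})^2$, and
\begin{equation}\label{chi}
\E_{\mu'}(\mu/\mu')^2\le e^{\Delta(w,w')}.
\end{equation}
The same bound holds with one slot omitted. We open a new round only when $\Delta$ exceeds $\beta$.

\begin{algorithm}[tb]
\caption{Few-round conditional independence test}
\label{alg}
\textbf{Input}: $C$ batches, a sampler for $p_{X|Z}$, and a black box $T$.\\
\textbf{Parameter}: $R$, $\beta$, and the quantities in (\ref{par}).\\
\textbf{Output}: A $p$-value.
\begin{algorithmic}[1]
\STATE Label and resample the blocks. Reserve $\lfloor C/2\rfloor$ test batches. From the others, allocate eight cutoff pools and disjoint data for the $m$ steps.
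\STATE Set $i=0$ and open the first round. In this round, also evaluate $T$ on one $w_0$-weighted selection from each cutoff pool. Let $\widehat t$ be the largest of the eight values.
\FOR{$j=1,\ldots,m$}
\IF{$\Delta(w_{j-1},w_{j-1|i})>\beta$ on some pool of step $j$}
\STATE If $R$ rounds have been used, \textbf{return} $1$. Otherwise set $i=j-1$ and open a round after step $i$.
\ENDIF
\STATE Compute $\widehat\phi_j$ from (\ref{G}) and (\ref{Ahat}), and fit $p_j$.
\ENDFOR
\STATE Let $\mathcal E$ be the product of $\{p_m(b)/\gamma\}^{\ell}\{(1-p_m(b))/(1-\gamma)\}^{1-\ell}$ over the test blocks.
\STATE \textbf{return} $\min\{1,1/\mathcal E\}$.
\end{algorithmic}
\end{algorithm}

The training uses $8m+2m^6\le C/2$ batches. There are $m^5$ pools in the $m$ steps, and $R\le m$, $K\le me^\beta$. Hence the number of evaluations is at most
\begin{equation}\label{count}
8+Rm^5DCK\le C^4e^{4\beta}.
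\end{equation}

\subsection{Theoretical Results}

We begin with the type I error. The function $p_m$ is determined by $T$, the training batches and the random selections. Condition on these. The factors of $\mathcal E$ are then independent, and each has mean
\begin{equation}\label{mean}
1+\E\{p_m(b)\mid\ell=1\}-\E\{p_m(b)\mid\ell=0\}.
\end{equation}
Under $H_0$, genuine and resampled blocks have the same law, so this mean is one. Markov's inequality gives the following result.

\begin{lem}\label{valid}
For every statistic $T$, the output $p$ of Algorithm \ref{alg} satisfies $P(p\le\alpha)\le\alpha$ under $H_0$ for all $\alpha\in(0,1)$.
\end{lem}

We turn to the power. Put $\eta=1/(10R)$ and $\kappa=10^{-6}\gamma^{11}$. Until the proof of Theorem \ref{upper}, we assume that $R\ge R_0$ and $\beta\ge\beta_0$. These two constants depend only on $\delta$ and are chosen last, after $c_1$. In particular, $m$ and $K$ are large, $K\ge\max\{R^3,12\beta/\gamma\}$, and $2\eta\le\kappa$. We analyze the run with no limit on the number of rounds, and then show that the limit is respected.

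The first lemma bounds the loss of potential in one step. It holds for arbitrary functions $p_1,\ldots,p_j$ with values in $[0,1]$.

\begin{lem}\label{step}
For every $\Lambda>e$,
\[
\Psi(w_{j-1})-\Psi(w_j)\le\frac{K}{\gamma m}\big|\langle\phi_{w_{j-1}}\,(p_j-\ell)\rangle\big|
+\frac1{\gamma^5m}\left\{\frac{(\Lambda+2)K}{\gamma^2m}+\frac{2\beta}{\log\Lambda-1}\right\}.
\]
\end{lem}

\begin{proof}
Fix a pool and write $w=w_{j-1}$. Let $\mu$ and $\mu^+$ be the laws defined by $w$ and $w_j$. Let $H$ and $H^+$ be the corresponding means of $e^{-\beta}+a(b_v)$. Define the probability law
\[
\pi(v)=\mu(v)\{e^{-\beta}+a(b_v)\}/H .
\]
Its marginals satisfy $\pi_k(r)\propto w_{kr}A(b_{kr})$. The relative change of a weight is
\[
d_{kr}=\frac{1-\gamma}{\gamma m}\cdot\frac{p_j(b_{kr})-\ell_{kr}}{w_{kr}},\qquad |d_{kr}|\le\frac1{\gamma^2m}\le\frac12 .
\]
Jensen's inequality and $x-x^2\le\log(1+x)\le x$ for $|x|\le1/2$ give
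\begin{equation}\label{jensen}
\log\frac{H^+}{H}\ge\E_\pi\log\frac{\mu^+}{\mu}\ge\sum_{k,r}\{\pi_k(r)-\mu_k(r)\}d_{kr}-\frac{K}{\gamma^4m^2}.
\end{equation}
The blocks within a slot are exchangeable. Hence the expectation of the sum is
\[
\frac{1-\gamma}{\gamma m}\sum_k\E\big[G_k^*\{p_j(b_{k1})-\ell_{k1}\}\big],\qquad
G_k^*=\frac{m\{\pi_k(1)-\mu_k(1)\}}{w_{k1}}.
\]

We compare $G_k^*$ with $G(b_{k1})$. Write $A_1=A(b_{k1})$ and $S=\sum_{r\ge2}w_{kr}A(b_{kr})$. Then
\[
\left|\frac{A_1}{w_{k1}A_1+S}-\frac{A_1}{A_1+S}\right|
=\frac{|1-w_{k1}|\,A_1^2}{(w_{k1}A_1+S)(A_1+S)}\le\gamma^{-4}\pi_k(1)^2 .
\]
The same calculation with $A\equiv1$ treats the second term of (\ref{G}). Consequently,
\[
\E|G_k^*-G(b_{k1})|\le\gamma^{-4}\,\E\sum_r\{\pi_k(r)^2+\mu_k(r)^2\}.
\]
On slot $k$, the random function $G$ is independent of $(b_{k1},\ell_{k1})$. Thus
\[
\sum_k\E\big[G(b_{k1})\{p_j(b_{k1})-\ell_{k1}\}\big]=K\langle\phi_w\,(p_j-\ell)\rangle .
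\]

It remains to bound the squares. We have $\sum_r\mu_k(r)^2\le1/(\gamma^2m)$. Since $\mu$ is a product law and $\pi/\mu\le1+e^\beta$,
\[
\sum_kD_{KL}(\pi_k\|\mu_k)\le D_{KL}(\pi\|\mu)\le2\beta .
\]
Each summand $\pi_k\log(\pi_k/\mu_k)-\pi_k+\mu_k$ of a marginal divergence is nonnegative. It is at least $(\log\Lambda-1)\pi_k$ where $\pi_k>\Lambda\mu_k$. Splitting according to this condition yields
\[
\sum_{k,r}\pi_k(r)^2\le\frac{\Lambda K}{\gamma^2m}+\frac{2\beta}{\log\Lambda-1}.
\]
Substituting these bounds into the expectation of (\ref{jensen}) proves the lemma.
\end{proof}

We next control the sampling errors. Let $F(\theta)$ be the expected log loss of $p_\theta$ under $\langle\cdot\rangle$, plus $|\theta|_1/m$. Let $F_j^*$ be its minimum when only the first $j$ features are allowed, so that
\[
\log2\ge F(0)=F_0^*\ge F_1^*\ge\cdots\ge F_m^*\ge0 .
\]

\begin{lem}\label{good}
Under Assumption 1, the following statements hold together with probability at least $0.93$.
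\begin{enumerate}
\item[(a)] $\widehat t\ge t$, and a $w_0$-weighted selection from a fresh pool has $T\ge\widehat t$ with probability at least $1/400$.
\item[(b)] $m^{-1}\sum_j\|\widehat\phi_j-\phi_{w_{j-1}}\|_1\le200/m$.
\item[(c)] For every $j$, $F(\theta^{(j)})\le F_j^*+\eta$ and $|\langle\widehat\phi_j\,(p_j-\ell)\rangle|\le2/m$.
\item[(d)] If consecutive rounds are opened after steps $i$ and $j$, then $\gamma^{-8}K\|w_j-w_{j|i}\|_2^2>\beta/2$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The weights $w_0$ depend only on labels. In each slot, independently, the selected block has label $0$ with a probability that tends to $\gamma(1-\gamma)$ as $m\to\infty$. This probability is therefore at most $\gamma$. By Chernoff's bound, at most $2\gamma K$ selected blocks are resampled, except with probability $e^{-\gamma K/3}$. A block has at most $2n/K$ rows, so these blocks contain at most $\delta n$ rows. Assumption 1 now gives $P(T\ge t)\ge2/5$, and $P(\widehat t<t)\le(3/5)^8<0.02$. Each of the eight values has upper tail probability below $1/400$ with probability at most $1/400$. Thus (a) fails with probability at most $0.04$.

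(b) The pools of step $j$ are independent of $\widehat t$ and of the function $w_{j-1}$. Since $|G|\le m$, its average over $m^4$ pools has mean absolute error at most $1/m$ at any fixed block. Now condition on these pools and on the earlier steps. The selections used in (\ref{Ahat}) have not affected any earlier step, and $\Delta\le\beta$. Hence $\widehat A$ is unbiased, and (\ref{chi}) gives $\E|\widehat A-A|\le(e^\beta/D)^{1/2}$. Expression (\ref{G}) is $m$-Lipschitz in the logarithm of each of its $m$ values of $A$, and $A,\widehat A\ge e^{-\beta}$. Using $\widehat A$ therefore adds a mean error of at most $m^2e^{3\beta/2}D^{-1/2}\le1/m$. By Markov's inequality, (b) fails with probability at most $0.01$.

(c) The $Km^5$ regression blocks of step $j$ are independent of each other and of the features. The loss at $\theta=0$ is at most $\log(1/\gamma)$, so the empirical and population minimizers lie in the ball $|\theta|_1\le m\log(1/\gamma)$. On this ball, the loss is $O(m^2)$ and $|\widehat\phi_j(p_\theta-\ell)|\le m$. Both are $m^2$-Lipschitz in $\theta$. The ball has an $m^{-4}$-net of size $e^{O(m\log m)}$. By Hoeffding's inequality, with probability $1-0.01/m$ the two empirical means have uniform errors
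\[
O\big(\sqrt{(\log m)/K}+m^{-2}\big)\quad\mbox{and}\quad O\big(m^{-1}\sqrt{(\log m)/K}+m^{-2}\big).
\]
As $K\ge R^3$ and $R$ is large, these are at most $\eta/2$ and $1/m$. The first claim follows. For the second, optimality of $\theta^{(j)}$ bounds the empirical mean of $\widehat\phi_j(p_j-\ell)$ by $1/m$ in absolute value. A union bound over $j$ gives failure probability $0.01$.

(d) Condition on the first $j$ steps. On a pool of step $j+1$, $\Delta(w_j,w_{j|i})$ is a sum of independent terms in $[0,\gamma^{-10}/m]$, with mean $\gamma^{-8}K\|w_j-w_{j|i}\|_2^2$. If this mean is at most $\beta/2$, Chernoff's bound gives $P(\Delta>\beta)\le\exp(-\gamma^{10}m\beta/6)$. The sum of these bounds over all $m^5$ pools is at most $0.01$.
\end{proof}

The next lemma is the source of the exponent three. The forecast error of a round is controlled by its squared length times the progress of the classifier, and both length and progress have bounded totals.

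\begin{lem}\label{rounds}
On the event of Lemma \ref{good}, at most $R$ rounds are opened, and
\begin{equation}\label{pyth}
\|p_l-p_i\|_2^2\le F_i^*-F_l^*+2\eta\qquad(0\le i\le l\le m).
\end{equation}
\end{lem}

\begin{proof}
For predicted probabilities $p$ and $p'$, the average of their log losses exceeds the log loss at the average of their logits by
\[
-\log\big\{\sqrt{pp'}+\sqrt{(1-p)(1-p')}\big\}\ge(p-p')^2/2 .
\]
With $\theta^{(0)}=0$, the midpoint of $\theta^{(i)}$ and $\theta^{(l)}$ uses only the first $l$ features. The penalty is convex, so
\[
F_l^*\le\tfrac12F(\theta^{(i)})+\tfrac12F(\theta^{(l)})-\tfrac12\|p_l-p_i\|_2^2 .
\]
Together with (c), this proves (\ref{pyth}).

Suppose that a round is opened after step $i$ and the next one after step $j$. Put $x=(j-i)/m$ and $y=F_i^*-F_j^*+2\eta$. By (\ref{w}) and (\ref{pyth}),
\[
\|w_j-w_{j|i}\|_2\le\frac1{\gamma m}\sum_{l=i+1}^j\|p_l-p_i\|_2\le\frac{x\sqrt y}{\gamma}.
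\]
Statement (d) and the definition of $K$ imply $x^2y>R^{-3}$. If $R+1$ rounds were opened, the first $R$ would all satisfy this inequality. Their values of $x$ sum to at most one, and their values of $y$ sum to at most $\log2+2R\eta<1$. By the arithmetic--geometric mean inequality, the product of their values of $x^2y$ is at most $R^{-3R}$, a contradiction.
\end{proof}

\begin{lem}\label{learn}
For a suitable $c_1$ depending only on $\delta$, we have $F_0^*-F_m^*>\kappa$ on the event of Lemma \ref{good}.
\end{lem}

\begin{proof}
Sum Lemma \ref{step} over $j$, and use (b), (c) and $K/m\le\beta/c_1$. This gives
\begin{equation}\label{small}
\Psi(w_0)-\Psi(w_m)\le\left\{\frac{202}{\gamma c_1}+\frac{\Lambda+2}{\gamma^7c_1}+\frac2{\gamma^5(\log\Lambda-1)}\right\}\beta<\frac\beta{1000},
\end{equation}
where we choose first $\Lambda$ and then $c_1$ sufficiently large.

By (a), a fresh pool weighted by $w_0$ has $\E_\mu a\ge1/800$ with probability at least $1/800$. Hence
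\begin{equation}\label{start}
\Psi(w_0)\ge-\beta+(\beta-\log800)/800 .
\end{equation}

Suppose that $F_0^*-F_m^*\le\kappa$. By (\ref{pyth}), $\|p_j-\gamma\|_2^2\le2\kappa$ for all $j$. Therefore $\|w_m-1\|_2^2\le2\kappa/\gamma^2$, and a fresh pool satisfies $\E\Delta(w_m,1)\le2\kappa\gamma^{-10}K$. A uniform selection from a fresh pool is distributed as a labeled batch. It has more than $2\gamma K$ genuine blocks with probability at most $e^{-\gamma K/3}$, and otherwise has at most $\delta n$ genuine rows. Since $\widehat t\ge t$ and $K\le L$, its value of $a$ has expectation at most $2e^{-\gamma K/3}$.

By Markov's inequality, except with probability $24\kappa\gamma^{-11}+2e^{-\gamma K/12}\le10^{-4}$, a fresh pool has $\Delta(w_m,1)\le\gamma K/12$ and a uniform average of $a$ of at most $e^{-\gamma K/4}$. For such a pool weighted by $w_m$, the Cauchy--Schwarz inequality and (\ref{chi}) give $\E_\mu a\le e^{-\gamma K/12}\le e^{-\beta}$. Thus
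\[
\Psi(w_m)\le-\beta+\log2+10^{-4}\beta .
\]
For large $\beta$, this and (\ref{start}) contradict (\ref{small}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
On the event of Lemma \ref{good}, Algorithm \ref{alg} finishes within $R$ rounds. By (c) and Lemma \ref{learn}, the expected log loss of $p_m$ is below that of $p_0$ by at least $\kappa-\eta\ge\kappa/2$. Given the training, $\log\mathcal E$ is thus a sum of $K\lfloor C/2\rfloor$ independent terms of size $O(m^2)$ with average mean at least $\kappa/2$. As $C\ge6m^6$, Chebyshev's inequality shows that
\begin{equation}\label{evid}
\log\mathcal E\ge\kappa K\lfloor C/2\rfloor/4
\end{equation}
with conditional probability at least $0.99$. Overall, (\ref{evid}) holds with probability at least $0.9$.

Now consider the budget in the theorem, and suppose first that $R\ge R_0$ and $L\ge R_0^3\log B$, where we take $R_0$ to be an integer. Run Algorithm \ref{alg} with $\beta=(\log B)/8$ and with $R$ replaced by $\min\{R,\lfloor(L/\log B)^{1/3}\rfloor\}$. For large $c$, we have $C\ge6m^6$, $\beta\ge\log C\ge\beta_0$ and $K\le L\le n$. Moreover, $K$ is of order $\min\{L,R^3\log B\}$, and (\ref{count}) is at most $B$. Rejecting when the run finishes and (\ref{evid}) holds gives the required level, by Lemma \ref{valid}.

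In the remaining case, $\min\{L,R^3\log B\}\le R_0^3\min\{L,\log B\}$, and sample splitting suffices. Let $M=\min\{\lfloor B/C\rfloor-1,\lfloor e^L/4\rfloor\}$. Say that an original batch wins if its value of $T$ strictly exceeds those of $M$ fully resampled copies. A win has probability at most $1/(M+1)$ under $H_0$, and at least $1/2-Me^{-L}\ge1/4$ under Assumption 1. Reject when at least $C/8$ batches win. For large $c$, the power is at least $0.9$, and the level is at most
\[
2^C(M+1)^{-C/8}\le\exp(-C\min\{L,\log B\}/32).\qedhere
\]
\end{proof}

Algorithm \ref{alg} also tolerates an approximate sampler, such as the 1-nearest-neighbor sampler of \citet{li2023} with a separate reference sample for each draw. Suppose that, under $H_0$, a genuine block and a resampled block are within total variation distance $\varepsilon$. By (\ref{mean}), dividing $\mathcal E$ by $(1+\varepsilon)^{K\lfloor C/2\rfloor}$ restores exact validity. The power proof is unchanged when Assumption 1 refers to the sampler in use. If $\varepsilon\le\kappa/8$, half of the evidence in (\ref{evid}) remains. So constant accuracy on a single block suffices. The usual bound for the CRT instead adds the total variation error of the entire sample to the level \citep{berrett2020}.

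\section{Performance Limits}

In this section, we prove Theorem \ref{lower} by means of one family of distributions and two statistics.

\subsection{A Family of Synthetic Distributions}

Let $V$ be the first binary digit of $X$, and let $U\in\{0,1\}^d$ consist of the next $d$ digits. Let $\sigma$ be the sum modulo two of $V$ and the first digit of $Y$. Our null distribution is uniform on $[0,1]^3$, so that $\sigma$ is a fair bit independent of $(X,Z)$. For $h:\{0,1\}^d\to\{0,1\}$, let $Q_h$ be the uniform distribution conditioned on $\sigma=h(U)$. It has the required uniform $p_{X|Z}$.

Call a row \emph{consistent} if $\sigma=h(U)$. Under $Q_h$, genuine rows are consistent, and resampled rows are consistent with probability $1/2$ given $U$. Put $u=(1-2\delta)/8$. The expected fraction of consistent rows in $\bm W^J$ is at least $3/4+2u$ if $|J|\ge(1-\delta)n$, and at most $3/4-2u$ if $|J|\le\delta n$.

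We draw $h$ uniformly at random. All $o(1)$ terms below refer to $d\to\infty$ with the other parameters fixed. In particular, the observed values of $U$ are distinct with probability $1-o(1)$.

\begin{lem}\label{mimic}
Let $S$ be the union of random subsets of $\{0,1\}^d$ that are independent of $h$, and suppose that each point lies in $S$ with probability at most $g/n$. Suppose that $T$ is determined by these subsets and by the restriction $h|_S$. Then a level $\alpha$ test based on $C$ batches from $Q_h$ has average rejection probability at most $2^{10Cg}\alpha+0.1+o(1)$.
\end{lem}

\begin{proof}
Let $N$ count the observations with $U\in S$. By Markov's inequality, $P(N>10Cg)\le0.1$. Condition on the subsets and on everything in the data except the first digits of the $Y$'s, and suppose that the $U$'s are distinct. Under the null, the pair consisting of the vector of $\sigma$'s and $h|_S$ is uniform. Under the alternative, it is uniform subject to $N$ independent parity constraints. The likelihood ratio is therefore at most $2^N$. The test depends on $h$ only through this pair, and its null rejection probability is at most $\alpha$ for each realization of $T$.
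\end{proof}

\subsection{Limits on Two Examples}

A \emph{hidden set of intensity $g$} contains each point of $\{0,1\}^d$ independently with probability $g/n$. Its relative size converges in probability to $g/n$. For a data set, let $N_S$ count the consistent rows with $U\in S$. We use Bernstein's inequality in the following form. A sum of independent indicators with mean at most $g\{1+o(1)\}$ deviates from its mean by $gx$ in a given direction with probability at most $\exp(-gx^2/3)$, for $0<x\le1$ and large $d$.

\medskip
\noindent\textbf{Example 1.} Let $g_0=\lceil3L/u^2\rceil$, which is at most $n$ for large $c$. Take one hidden set $S$ of intensity $g_0$, and let $T=\ind\{N_S\ge3g_0/4\}$. By Bernstein's inequality, Assumption 1 holds with probability $1-o(1)$ over $S$. Lemma \ref{mimic} then gives
\begin{equation}\label{ex1}
\alpha\ge2^{-10Cg_0-2}.
\end{equation}

\noindent\textbf{Example 2.} We may assume that $R\le B$, since empty rounds can be dropped. Let
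\[
g=\lceil3R^2u^{-2}\log(40BR)\rceil=O(R^2\log B).
\]
If $g>n$, then $g_0\le g$ and (\ref{ex1}) already proves the theorem. Otherwise, take independent hidden sets $S_1,\ldots,S_R$ of intensity $g$, and decreasing thresholds
\[
\tau_i=3/4+u-2u(i-1)/R,\qquad i=1,\ldots,R+1 .
\]
Write $\rho$ for the fraction of consistent rows in a data set, and define
\[
T_i=\ind\{\mbox{the $U$'s are distinct}\}\prod_{j\le i}\ind\{N_{S_j}\ge g\tau_j\},\qquad
T=T_R\,\ind\{\rho\ge\tau_{R+1}\}.
\]

The statistic $T$ satisfies Assumption 1 with probability $1-o(1)$ over the hidden sets. Indeed, if $|J|\le\delta n$, Hoeffding's inequality shows that the last indicator equals one with probability at most $e^{-2nu^2}\le e^{-L}$. If $|J|\ge(1-\delta)n$, some indicator vanishes with probability at most $Re^{-gu^2/3}+e^{-L}+o(1)<1/2$.

It is the last indicator that guarantees the small false alarm probability. We show that $R$ rounds cannot reveal its presence. Condition on $h$, the data and the randomness of the test. Consider an auxiliary run in which the queries of round $i$ are answered by $T_i$. In this run, the queries of round $i$ are independent of $S_i,\ldots,S_R$. For such a query with distinct $U$'s and any $j\ge i$, the count $N_{S_j}$ is binomial with mean $g\rho$. Thus, except with probability
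\[
2BR\exp\{-gu^2/(3R^2)\}\le1/20,
\]
all these counts satisfy $|N_{S_j}-g\rho|<gu/R$.

On this event, every query of round $i$ has $T_i=T_R=T$. This is clear if its $U$'s are not distinct. If $\rho<\tau_i-u/R$, then $N_{S_i}<g\tau_i$, and all three values are zero. If $\rho\ge\tau_i-u/R$, then $N_{S_j}>g\tau_{i+1}\ge g\tau_j$ for all $j>i$, and $\rho\ge\tau_{R+1}$, so all later indicators equal one. By induction on the rounds, the runs with black boxes $T$ and $T_R$ both coincide with the auxiliary run.

The test therefore rejects with average probability at least $1/2-1/20-o(1)$ when its black box is $T_R$. But $T_R$ uses $h$ only on $S_1\cup\cdots\cup S_R$. Lemma \ref{mimic}, with $Rg$ in place of $g$, gives
\begin{equation}\label{ex2}
\alpha\ge2^{-10CRg-2}.
\end{equation}
Since $g_0=O(L)$ and $Rg=O(R^3\log B)$, inequalities (\ref{ex1}) and (\ref{ex2}) prove Theorem \ref{lower}.\qed

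\section{Conclusion}

We have determined, up to constant factors, how much exact evidence against conditional independence can be extracted from a black-box statistic in a given number of parallel rounds. One round yields order $\log B$ nats per batch, as sample splitting does, and $R$ rounds yield order $R^3\log B$, until the evidence $L$ of the statistic is exhausted. The results are theoretical, and the constants are far too large for direct use. The lower bound holds for every sample size and remains true if Assumption 1 is weakened to $\delta=0$. The matching test requires $\delta>0$ and $cR^{18}\le C\le B^{1/8}$. We have not determined whether the cubic law persists when the number of batches stays bounded as $R$ grows.

\begin{thebibliography}{99}

\bibitem[Berrett et~al.(2020)]{berrett2020}
Berrett, T.~B.; Wang, Y.; Barber, R.~F.; and Samworth, R.~J. 2020. The conditional permutation test for independence while controlling for confounders. \emph{Journal of the Royal Statistical Society, Series B}, 82(1).

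\bibitem[Besag and Clifford(1991)]{besag1991}
Besag, J.; and Clifford, P. 1991. Sequential Monte Carlo $p$-values. \emph{Biometrika}, 78(2).

\bibitem[Cand\`es et~al.(2018)]{candes2018}
Cand\`es, E.; Fan, Y.; Janson, L.; and Lv, J. 2018. Panning for gold: `model-X' knockoffs for high dimensional controlled variable selection. \emph{Journal of the Royal Statistical Society, Series B}, 80(3).

\bibitem[Csisz\'ar(1975)]{csiszar1975}
Csisz\'ar, I. 1975. $I$-divergence geometry of probability distributions and minimization problems. \emph{Annals of Probability}, 3(1).

\bibitem[Domingo-Enrich et~al.(2025)]{domingo2025}
Domingo-Enrich, C.; Dwivedi, R.; and Mackey, L. 2025. Cheap permutation testing. arXiv:2502.07672.

\bibitem[Fischer and Ramdas(2024)]{fischer2024}
Fischer, L.; and Ramdas, A. 2024. Sequential Monte-Carlo testing by betting. arXiv:2401.07365.

\bibitem[Golikov et~al.(2026)]{golikov2026}
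Golikov, N.; Sukhov, V.; Korotkevich, G.; and Sergushichev, A. 2026. Hash-augmented adaptive multilevel splitting Monte Carlo algorithm for accurate estimation of two-sample permutation test $p$-values. arXiv:2607.12853.

\bibitem[Gr\"unwald et~al.(2024)]{grunwald2024}
Gr\"unwald, P.; Henzi, A.; and Lardy, T. 2024. Anytime-valid tests of conditional independence under model-X. \emph{Journal of the American Statistical Association}, 119.

\bibitem[Karp et~al.(1988)]{karp1988}
Karp, R.~M.; Upfal, E.; and Wigderson, A. 1988. The complexity of parallel search. \emph{Journal of Computer and System Sciences}, 36(2).

\bibitem[Li et~al.(2023)]{li2023}
Li, S.; Chen, Z.; Zhu, H.; Wang, C.~D.; and Wen, W. 2023. Nearest-neighbor sampling based conditional independence testing. In \emph{AAAI Conference on Artificial Intelligence}. arXiv:2304.04183.

\bibitem[Liu et~al.(2022)]{liu2022}
Liu, M.; Katsevich, E.; Janson, L.; and Ramdas, A. 2022. Fast and powerful conditional randomization testing via distillation. \emph{Biometrika}, 109(2).

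\bibitem[Lopez-Paz and Oquab(2017)]{lopez2017}
Lopez-Paz, D.; and Oquab, M. 2017. Revisiting classifier two-sample tests. In \emph{International Conference on Learning Representations}.

\bibitem[Lyu et~al.(2024)]{lyu2024}
Lyu, X.; Wu, H.; and Yang, J. 2024. The cost of parallelizing boosting. In \emph{ACM-SIAM Symposium on Discrete Algorithms}.

\bibitem[Mukherjee et~al.(2020)]{mukherjee2020}
Mukherjee, S.; Asnani, H.; and Kannan, S. 2020. CCMI: Classifier based conditional mutual information estimation. In \emph{Uncertainty in Artificial Intelligence}.

\bibitem[Reingold et~al.(2008)]{reingold2008}
Reingold, O.; Trevisan, L.; Tulsiani, M.; and Vadhan, S. 2008. Dense subsets of pseudorandom sets. In \emph{IEEE Symposium on Foundations of Computer Science}.

\bibitem[Shah and Peters(2020)]{shah2020}
Shah, R.~D.; and Peters, J. 2020. The hardness of conditional independence testing and the generalised covariance measure. \emph{Annals of Statistics}, 48(3).

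\bibitem[Steinke and Steinke(2025)]{steinke2025}
Steinke, G.~F.; and Steinke, T. 2025. Privately estimating black-box statistics. arXiv:2510.00322.

\bibitem[Tansey et~al.(2022)]{tansey2022}
Tansey, W.; Veitch, V.; Zhang, H.; Rabadan, R.; and Blei, D.~M. 2022. The holdout randomization test for feature selection in black box models. \emph{Journal of Computational and Graphical Statistics}, 31(1).

\bibitem[Warmuth et~al.(2006)]{warmuth2006}
Warmuth, M.~K.; Liao, J.; and R\"atsch, G. 2006. Totally corrective boosting algorithms that maximize the margin. In \emph{International Conference on Machine Learning}.

\end{thebibliography}
\end{document}
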